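# On the Mean-Square Rate of Convergence of Feature Space in Self-Organizing Maps

Claude

*Autonomous unpublished manuscript*

**This paper gives lower bounds on the mean-square distance between the weights of a self-organizing map and the centroidal configurations. They hold in any input dimension, for two or more neurons, and for decreasing gains and shrinking neighborhoods that are fixed in advance. For standard gaussian inputs, no such schedule gives an error of $n^{-1+o(1)}$ after $n$ steps. If only the winner is updated and the initial weights are sampled from the input, the exponent of decay is at most 4/5, and gains of order $1/n$ give only logarithmic decay. For a class of long-tailed inputs with all moments finite, the exponent is at most 1/2 for stepped neighborhoods and at most 2/3 for general ones. For scalar inputs or for two neurons, all three exponents are shown to be sharp, the last two by a constructed density.**

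## 1 Introduction

The limits of the self-organizing map (SOM) (Kohonen 1984) are better understood than the speed at which they are approached. Ritter and Schulten (1988) described the fluctuations near an equilibrium. Yin and Allinson (1995) split each weight into contributions from its initial state and from the inputs. They argued that, in any dimension, the first vanishes while the second becomes gaussian and converges in the mean-square (m.s.) sense to a centroid. Their inputs need only have finite moments, but the waiting times between updates of a neuron are assumed to be bounded. For bounded inputs, almost sure convergence has been studied by Benaïm *et al.* (1998), Pagès (1998), and So *et al.* (2022); Cottrell *et al.* (1998) give a survey.

The closest results on rates are of order $1/n$. Levrard (2013) obtained this order for the expected excess distortion of empirically optimal quantizers of regular bounded inputs. Tang and Monteleoni (2016) obtained it for winner-only learning on a finite data set, with gains of order $1/n$, conditionally on events of high total probability. Local central limit theorems for stochastic approximation (Pelletier 1998) likewise suggest a squared error of the order of the gain. Neurons that seldom win are an old practical concern, and Rumelhart and Zipser (1985) countered them by letting the losers learn slightly. We know of no earlier determination of what such neurons cost in the m.s. rate under decreasing gains.

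Here we ask how far the m.s. convergence statement of Yin and Allinson can be strengthened to a rate. Our densities are positive everywhere, so every neuron can win at every step. Nevertheless a neuron may start, or be thrown, far from the data, and its return may take so long that this rare event dominates the error. There are two ways to hasten the return. Larger gains do so at the price of noise, and a lingering neighborhood does so at the price of bias. We bound both prices from below, which gives limits that no schedule can pass. Matching upper bounds are proved for scalar inputs and for two neurons.

## 2 The SOM Algorithm and Its Mean-Square Error

The map has $K\ge2$ neurons with weights $w_c(n)\in\mathbf R^N$. The inputs $x(0),x(1),\ldots$ are independent copies of a random vector $x$. The winner $\nu(n)$ is the neuron nearest to $x(n)$, and

$$w_c(n+1)=w_c(n)+\alpha(n)h(c,\nu(n),n)\,[x(n)-w_c(n)]. \tag{2.1}$$

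For $m\le n$ this can be rewritten as

$$w_c(n)=b_c(m,n)\,w_c(m)+\sum_{j=m}^{n-1}a_{cj}\,x(j), \tag{2.2}$$

where $0\le a_{cj}\le\alpha(j)h(c,\nu(j),j)$ and $b_c(m,n)=1-\sum_j a_{cj}\ge0$.

A *schedule* is a deterministic pair $(\alpha,h)$ with the following properties.

- The gains $\alpha(n)\in(0,1)$ are nonincreasing and tend to zero, and $t(n)=\sum_{j<n}\alpha(j)\to\infty$.
- We have $0\le h\le1$ and $h(c,c,n)=1$. The largest coupling $\varepsilon(n)=\max_{\nu\ne c}h(c,\nu,n)$ is the same for all $c$ and tends to zero.

The second property holds for the usual shrinking neighborhoods on chains and grids. A schedule is *winner-only* if $\varepsilon\equiv0$. It is *stepped* if $h$ takes only the values 0 and 1, so that $\varepsilon(n)=0$ for large $n$. It is *leaky* if $h(c,\nu,n)=\varepsilon(n)$ for all $c\ne\nu$.

The input has density $f(|x|)$, where $f$ is continuous, positive, and nonincreasing. Throughout, it is either *gaussian*, meaning standard normal, or *long-tailed*, meaning that $f(r)\exp[(\log r)^3]$ has a finite positive limit as $r\to\infty$. In both cases all moments are finite, and for every $q\ge0$ and $\lambda>1$,

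$$r^qf(\lambda r)+E[|x|^q;|x|>\lambda r]=o(f(r)),\qquad E[|x|^q;|x|>r]=f(r)^{1+o(1)}. \tag{2.3}$$

The initial weights are $w_c(0)=z_c+s\xi_c$. Here $0\le s\le1$, the $\xi_c$ are further independent copies of $x$, and the $z_c$ are fixed points, distinct if $s=0$. The weights are *sampled* if $s=1$ and all $z_c=0$. Almost surely $w(n)$ stays in the set $\Omega$ of configurations with distinct weights, since only finitely many inputs can make two weights coincide at a given step.

We write $M(w)=\max_c|w_c|$ and $M(n)=M(w(n))$. The letters $C$ and $\kappa$ denote positive constants, independent of $n$, that may change from line to line.

For $w\in\Omega$, let $V_c$ be the Voronoi cells and $p_c$ their probabilities, and put

$$D(w)=\tfrac12E\min_c|x-w_c|^2,\qquad D^*=\inf D,\qquad g_c(w)=E[w_c-x;V_c].$$

The mean increment in 2.1 is $\alpha(n)(-g+B_n)$, where

$$B_{n,c}(w)=\sum_{\nu\ne c}h(c,\nu,n)\,E[x-w_c;V_\nu]. \tag{2.4}$$

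Moving the weights while keeping the old cells gives

$$D(w+u)\le D(w)+\langle g,u\rangle+\tfrac12\sum_cp_c|u_c|^2. \tag{2.5}$$

Taking $u=-g$ shows that $|g|^2\le2(D-D^*)$.

We use the standard differentiation of integrals over Voronoi cells (Pollard 1982; Fort and Pagès 1995). For a continuous, rapidly decaying density, $p_c$ and $E[x;V_c]$ are $C^1$ on $\Omega$. The distortion $D$ is $C^2$ there, with gradient $g$ and Hessian

$$\langle Hy,y\rangle=\sum_cp_c|y_c|^2-\sum_{c<c'}\int_{V_c\cap V_{c'}}\frac{(\langle x-w_c,y_c\rangle-\langle x-w_{c'},y_{c'}\rangle)^2}{|w_c-w_{c'}|}\,f\,dS. \tag{2.6}$$

In particular $H\ne0$: taking $y_c$ and $y_{c'}$ normal to a common face shows that the corresponding off-diagonal block is nonzero.

A configuration is *centroidal* if $g=0$. Let $\mathcal C\subset\Omega$ be the set of these configurations, and let $d(w)$ be the distance to $\mathcal C$. The *error* $e(n)$ denotes either of

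$$E\,d(w(n))^2\qquad\text{and}\qquad E\,D(w(n))-D^*.$$

All results hold for both. The first is at most the m.s. distance to any centroidal limit, random or not.

The following lemma is proved in Appendix A.

**Lemma 2.1.**

(i) *Let $0<\delta\le1/20$ and let $R$ exceed a threshold $R(\delta)$. Suppose that every weight has norm at most $\delta R$ or at least $R$, and that one has norm $R$. Then, for any $\lambda_c\in[1/2,1]$,*

$$\sum_{|w_c|\ge R}\lambda_c\langle g_c,w_c\rangle\ge f((\tfrac12+2\delta)R). \tag{2.7}$$

(ii) *There is $R_0$ such that every centroidal configuration of at most $K$ weights has $M<R_0$.*

(iii) *If $g\to0$ along a sequence in $\Omega$, then along a subsequence each weight converges or tends to infinity. At least one converges, and the finite limits are distinct and form a centroidal configuration.*

Thus $\mathcal C$ is compact. A minimizing sequence of $D$ has $g\to0$ and loses no weight to infinity, because adding a weight can always lower the distortion strictly. Hence $\mathcal C$ is nonempty, and $D-D^*$ is bounded away from zero outside every neighborhood of $\mathcal C$.

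Fix a neighborhood $\mathcal U$ of $\mathcal C$ whose closure is a compact subset of $\Omega$. Put $\phi=|g|^2$ on $\mathcal U$ and $\phi=1$ elsewhere, and let $\Phi(n)=E\phi(w(n))$. Then $\phi$ is also bounded away from zero outside every neighborhood of $\mathcal C$. For large fixed $\rho$,

$$e(n)\ge\kappa\,\Phi(n)\ge\kappa\,P\{M(n)>\rho\}. \tag{2.8}$$

## 3 The Effect of Remote States

For gaussian inputs, a neuron updated at every step would have variance $\sigma^2(n)$ in each coordinate, where

$$\sigma^2(0)=s^2,\qquad\sigma^2(n+1)=[1-\alpha(n)]^2\sigma^2(n)+\alpha(n)^2. \tag{3.1}$$

This is the variance of the weighted sum studied by Yin and Allinson, with the initial state included. It tends to zero, but its *largest* value,

$$v=\max_n\sigma^2(n),$$

turns out to govern the rate.

Note that $\sigma^2(n+1)$ is a convex combination of $\sigma^2(n)$ and $\alpha(n)/[2-\alpha(n)]$. Hence $\sigma^2$ increases until the first index $m_0$ with $\sigma^2(m_0)\ge\alpha(m_0)/[2-\alpha(m_0)]$, and never increases afterward. This index exists because $\alpha\to0$. So $v=\sigma^2(m_0)\in(0,1]$, and $v=1$ for sampled weights.

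**Theorem 3.1.** *Let $\sum\alpha(n)^2<\infty$ and $\sum\alpha(n)\varepsilon(n)<\infty$. Then there is $\theta<\infty$ such that, for every fixed $\rho$,*

$$P\{M(n)>\rho\}\ge t(n)^{-\theta-o(1)}. \tag{3.2}$$

*For long-tailed inputs one may take $\theta=1$. For gaussian inputs and a winner-only schedule one may take $\theta=4/v$.*

**Proof.** *Step 1: some neuron stays near the origin.* By 2.4, $|B_{n,c}|\le\varepsilon(n)(C+|w_c|)$. Write $w_\nu$ for the weight nearest to $x$. Since $|w_\nu|\le|x|+|x-w_\nu|$,

$$|\langle g,B_n\rangle|\le\varepsilon(n)E[\,|w_\nu-x|(C+|w_\nu|)]\le C\varepsilon(n)(1+D),$$

$$\sum_cp_cE|x-w_c|^2=E|x|^2+E|w_\nu|^2\le C(1+D).$$

By 2.5, one step therefore multiplies the conditional mean of $1+D$ by at most $1+C\alpha^2+C\alpha\varepsilon$. The product of these factors converges, so the maximal inequality for nonnegative supermartingales applies.

Also, $\sqrt{1+D}$ is comparable to $1+\min_c|w_c|$. Hence there is $C_1\ge1$, independent of $m$, such that

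$$\sup_{j\ge m}\min_c|w_c(j)|\le C_1\big(1+\min_c|w_c(m)|\big) \tag{3.3}$$

with probability at least 3/4, given the past at time $m$.

*Step 2: a remote neuron stays remote.* Fix $0<\delta<1/10$ and define $R=R_n\to\infty$ by

$$f((\tfrac12-2\delta)R)=1/t(n). \tag{3.4}$$

Fix $m$ with $\sum_{j\ge m}\alpha(j)\varepsilon(j)\le\delta/10$. Let $G$ be the event that, at time $m$, some neuron $c$ has norm at least $R$ and another has norm at most $\delta R/(2C_1)$. Put

$$S=\sum_{j=m}^{n-1}\alpha(j)\Big[\varepsilon(j)+\mathbf 1\{|x(j)|\ge(\tfrac12-\delta)R\}\Big](R+|x(j)|).$$

By 2.3 and 3.4, $ES\le\delta R/4$ for large $n$. Moreover $S$ is independent of $G$. Given $G$, the inequalities 3.3 and $S\le\delta R$ thus hold together with probability at least 1/2.

On this event some weight always has norm at most $\delta R$. As long as $|w_c|\ge(1-\delta)R$, neuron $c$ can then win only inputs with $|x|\ge(\frac12-\delta)R$. So its value of $h$ is at most the square bracket in $S$. By 2.2 and induction,

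$$|w_c(j)|\ge R-S\ge(1-\delta)R,\qquad b_c(m,j)\ge1-\delta\qquad(m\le j\le n). \tag{3.5}$$

Therefore $P\{M(n)>\rho\}\ge P(G)/2$ for large $n$.

*Step 3: one outlier is enough.* Take $m=i+1$, with $i$ so large that also $\varepsilon(i)\le\delta/(20C_1)$. With probability at least 1/2, $M(i)$ is below a constant $C$. If in addition $2R\le\alpha(i)|x(i)|\le3R$, the winner moves to norm at least $2R-C$, while the other weights have norm at most $C+3\varepsilon(i)R$. So for large $n$,

$$P(G)\ge\kappa f(3R/\alpha(i)).$$

By 3.4 this is $t(n)^{-1-o(1)}$ for long-tailed inputs. For gaussian inputs it is at least a fixed negative power of $t(n)$.

*Step 4: the gaussian exponent.* For a winner-only schedule we may take $m=m_0$. Put

$$\pi_j=\prod_{j\le l<m}[1-\alpha(l)],\qquad a_j=\alpha(j)\pi_{j+1},$$

so that $v=s^2\pi_0^2+\sum_{j<m}a_j^2$. Fix a vector $y$ of length $(1+\delta)R/v$. Consider the event that $\xi_1$ lies within distance 1 of $s\pi_0y$, the other $\xi_c$ lie in the unit ball, and each $x(j)$ with $j<m$ lies within distance 1 of $a_jy$. Its probability is

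$$\exp\{-(1+o(1))(1+\delta)^2R^2/(2v)\}. \tag{3.6}$$

On this event a single neuron wins all $m$ inputs, and its weight at time $j$ is $\sigma^2(j)\pi_jy+O(1)$. It is neuron 1 if $s>0$, and the winner of $x(0)$ if $s=0$.

Indeed, for $j<m_0$ we have $\sigma^2(j)<\alpha(j)/[2-\alpha(j)]$, and so $\sigma^2(j)\pi_j<a_j$. When $\sigma^2(j)>0$, this neuron is therefore nearer to $x(j)$ than the others, which remain bounded. Equation 3.1 then gives its next position.

At time $m$ its norm is $(1+\delta)R+O(1)$, so $G$ occurs. Since $\log t(n)\sim(\frac12-2\delta)^2R^2/2$, letting $\delta\to0$ in 3.6 gives $\theta=4/v$. □

The factor 4 arises because a neuron at distance $R$ only needs inputs beyond $R/2$ in order to win. For sampled gaussian weights and a winner-only schedule, $m_0=0$. By 3.5, an initial state then keeps almost its full coefficient in 2.2 with probability at least $t(n)^{-4-o(1)}$. This should be compared with the bound $\exp[-t(n)/\lambda_c]$ that Yin and Allinson derive for that coefficient from waiting times bounded by $\lambda_c$.

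The exponents are exact for every $N$ and $K$, as shown in Appendix C. We write $\asymp$ for equality up to bounded positive factors.

**Theorem 3.2.** *Let $\alpha(n)\asymp n^{-\gamma}$ with $1/2<\gamma\le1$. Let the inputs be gaussian and the schedule winner-only, with $\theta=4/v$, or let the inputs be long-tailed and the schedule stepped, with $\theta=1$. Then $P\{M(n)>\rho\}=t(n)^{-\theta+o(1)}$ for every sufficiently large fixed $\rho$.*

## 4 The Rate of Convergence of the SOM Feature Space

The bound 3.2 can be weakened by using large gains, or avoided by making $\sum\alpha\varepsilon$ diverge. The next two lemmas give the cost of each remedy. Neither assumes that the centroidal configurations are isolated or stable. The first is proved in Appendix B.

**Lemma 4.1.** *For every schedule, $\Phi(n)\ge\kappa\,\alpha(n)$ for all large $n$.*

**Lemma 4.2.** *If $\sum\Phi(n)^{3/2}<\infty$, then $\sum\alpha(n)\varepsilon(n)<\infty$.*

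**Proof.** We construct a bounded function that the neighborhood pushes steadily downward. Let $Q_0(w)=\sum_c\exp(\lambda|w_c|^2)$. On $\mathcal C$ we have $E[x-w_c;V_\nu]=p_\nu(w_\nu-w_c)$, and so

$$\langle\nabla Q_0,B_n\rangle=\lambda\sum_c\sum_{\nu\ne c}h(c,\nu,n)\,p_\nu\,e^{\lambda|w_c|^2}\big(|w_\nu|^2-|w_c|^2-|w_\nu-w_c|^2\big). \tag{4.1}$$

Let $\eta>0$ be a lower bound on $\mathcal C$ for all the $p_\nu$ and all the squared distances between weights. A term of 4.1 can be positive only if $|w_c|^2\le M^2-\eta$. The positive terms thus total at most $\lambda\varepsilon(n)KR_0^2e^{\lambda(M^2-\eta)}$.

Now take $c$ with $|w_c|=M$, and $\nu\ne c$ with $h(c,\nu,n)=\varepsilon(n)$. This term is at most $-\lambda\varepsilon(n)\eta^2e^{\lambda M^2}$. For a large fixed $\lambda$, it follows that $\langle\nabla Q_0,B_n\rangle\le-\kappa\varepsilon(n)$ on $\mathcal C$. The functions $B_n/\varepsilon(n)$, taken over the $n$ with $\varepsilon(n)>0$, are equicontinuous. So the same bound, with a smaller $\kappa$, holds on a fixed neighborhood of $\mathcal C$.

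Let $Q=\chi(Q_0)$, where $\chi$ is smooth, nonnegative, nondecreasing, eventually constant, and equal to the identity on $Q_0(\mathcal U)$. Since $\phi$ is bounded below away from $\mathcal C$, we have throughout $\Omega$

$$\langle\nabla Q,-g+B_n\rangle\le-\kappa\varepsilon(n)+C\sqrt\phi.$$

Outside a compact set $Q$ is at its maximum and cannot increase. Using Taylor's formula on that compact set, we obtain

$$EQ(w(n+1))\le EQ(w(n))-\kappa\alpha(n)\varepsilon(n)+C\alpha(n)\sqrt{\Phi(n)}+C\alpha(n)^2.$$

By Lemma 4.1, the last two terms are at most $C\Phi(n)^{3/2}$ for large $n$. Summing over $n$ proves the lemma. □

**Theorem 4.1.** *Let the inputs be gaussian.*

(i) *For every schedule there is $\beta<1$ with $\limsup n^\beta e(n)=\infty$.*

(ii) *For every winner-only schedule with $\sum\alpha(n)^2<\infty$,*

$$e(n)\ge\kappa\,\alpha(n)+t(n)^{-4/v-o(1)}. \tag{4.2}$$

*No winner-only schedule has $e(n)=O(n^{-\beta})$ with $\beta>4/(4+v)$.*

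(iii) *Let $N=1$ or $K=2$, and let the schedule be winner-only with $\alpha(n)\asymp n^{-\gamma}$, $1/2<\gamma\le1$. Then*

$$e(n)\le C\alpha(n)+t(n)^{-4/v+o(1)}. \tag{4.3}$$

In case (iii), with sampled initial weights, the error is therefore

$$e(n)=\begin{cases}n^{-\min\{\gamma,\,4(1-\gamma)\}+o(1)},&\gamma<1,\\ (\log n)^{-4+o(1)},&\gamma=1.\end{cases} \tag{4.4}$$

The best gain exponent is 4/5. Gains of order $1/n$ give only logarithmic decay, however large their constant.

Part (i) is also sharp when $N=1$ or $K=2$. Taking $s=0$ and a small $\alpha(0)$ makes $v$ small, so by 4.3 each fixed exponent below 1 is attained by some schedule.

**Theorem 4.2.** *Let the inputs be long-tailed.*

(i) *For every schedule, $\sum e(n)^{3/2}=\infty$. In particular, $e(n)=O(n^{-\beta})$ is impossible for $\beta>2/3$.*

(ii) *For every stepped schedule with $\sum\alpha(n)^2<\infty$,*

$$e(n)\ge t(n)^{-1-o(1)}\ge n^{-1/2-o(1)}.$$

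*No stepped schedule has $e(n)=O(n^{-\beta})$ with $\beta>1/2$.*

(iii) *If $N=1$ or $K=2$, there is a long-tailed density with the following two properties. Every stepped schedule with $\alpha(n)\asymp n^{-\gamma}$, $1/2<\gamma\le1$, has $e(n)=t(n)^{-1+o(1)}$. For every sufficiently large $A$, the leaky schedule*

$$\alpha(n)=(n+2)^{-2/3},\qquad\varepsilon(n)=\min\{\tfrac12,\,A(n+1)^{-1/3}\} \tag{4.5}$$

*has $e(n)=O(n^{-2/3})$.*

We prove the lower bounds here, using 2.8 throughout. The upper bounds are proved in Appendix C.

**Proof of Theorem 4.1(i), (ii).** Suppose that $e(n)=O(n^{-\beta})$ for every $\beta<1$. Lemma 4.1 gives $\sum\alpha^2<\infty$ and $t(n)=n^{o(1)}$, and Lemma 4.2 gives $\sum\alpha\varepsilon<\infty$. Theorem 3.1 then yields $e(n)\ge n^{-o(1)}$, a contradiction. This proves (i).

Inequality 4.2 combines Lemma 4.1 with Theorem 3.1. If $e(n)=O(n^{-\beta})$ with $1/2<\beta<1$, then $\alpha(n)=O(n^{-\beta})$ and $t(n)=O(n^{1-\beta})$. So 4.2 applies and forces $\beta\le4(1-\beta)/v$, that is, $\beta\le4/(4+v)$. □

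**Proof of Theorem 4.2(i), (ii).** Suppose that $\sum e(n)^{3/2}<\infty$. The two lemmas give $\sum\alpha^{3/2}<\infty$ and $\sum\alpha\varepsilon<\infty$. By Hölder's inequality $t(n)=O(n^{1/3})$. Theorem 3.1 then yields $e(n)\ge n^{-1/3-o(1)}$, a contradiction.

For (ii), apply Theorem 3.1 and note that $\sum\alpha^2<\infty$ implies $t(n)=O(n^{1/2})$. If $e(n)=O(n^{-\beta})$ with $\beta>1/2$, then $\sum\alpha^2<\infty$ by Lemma 4.1, and this bound is contradicted. □

## 5 Conclusions

Mean-square convergence of the SOM cannot be strengthened to the rate $1/n$, even for gaussian inputs. With sampled initial weights and winner-only learning, the exponent is at most 4/5. If the inputs are only required to have finite moments, as in Yin and Allinson (1995), no exponent above 1/2 can be guaranteed for stepped neighborhoods, and none above 2/3 for general ones. These limits hold for all $N$ and all $K\ge2$. We have shown them to be sharp when $N=1$ or $K=2$.

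The lower bounds rest on rare events, so they do not conflict with a gaussian limit in distribution. They do restrict its use. Take sampled gaussian weights and winner-only gains $\alpha(n)\asymp n^{-\gamma}$, $1/2<\gamma\le1$. By 3.2, the $q$th moment of $d(w(n))/\sqrt{\alpha(n)}$ diverges whenever $q>8(1-\gamma)/\gamma$. The eighth moment always diverges, and the second does so when $\gamma>4/5$.

The analysis concerns one gain sequence, shared by all neurons and used for all $n$. It does not cover gains adapted to each neuron's history, the reseeding of idle neurons, or schedules redesigned for each stopping time.

## Appendix A: Proof of Lemma 2.1

(i) Let $|w_*|=R$, and consider the unit ball centered at $(\frac12+\delta)w_*$. Its points are within $(\frac12-\delta)R+1$ of $w_*$, and at least $R/2-1$ from every weight of norm at most $\delta R$. For large $R$ they are therefore won by weights of norm at least $R$. They also satisfy $|x|\le(\frac12+2\delta)R\le0.6R$.

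The left side of 2.7 equals

$$E[\lambda_\nu\langle w_\nu-x,w_\nu\rangle;\ |w_\nu|\ge R].$$

The integrand is at least $0.2R^2$ on the ball, nonnegative for $|x|\le R$, and at least $-|x|^2$ everywhere. So the sum is at least

$$\kappa R^2f((\tfrac12+2\delta)R)-E[|x|^2;|x|>R],$$

and 2.3 finishes the proof.

(ii) List the norms of a centroidal configuration as $r_1\le r_2\le\cdots$. By Jensen's inequality $\sum p_c|w_c|^2\le E|x|^2$, which bounds $r_1$. By (i), $r_{i+1}\le\max\{R(1/20),20r_i\}$.

(iii) Pass to a subsequence along which each weight converges or tends to infinity. Some neuron has $p_c\ge1/K$ infinitely often, and $|g_c|\ge p_c|w_c|-E|x|$. So at least one weight converges.

Suppose that several weights have the same limit. The union of their cells tends to a cell of positive probability. Along a further subsequence, one of them, $c$, thus has $p_c\ge p>0$. Let $c'$ be another, and let $y$ be the unit vector along $w_c-w_{c'}$. On $V_c$ we have

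$$\langle x-w_c,y\rangle\ge-|w_c-w_{c'}|/2\to0.$$

Slabs of width $2\eta$ have probability at most $C\eta$. Hence $-\langle g_c,y\rangle\ge\eta(p-C\eta)-o(1)$, which for small $\eta$ contradicts $g\to0$.

The finite limits are therefore distinct, and dominated convergence shows that they are centroidal. □

Related nondegeneracy arguments for bounded inputs appear in Pagès (1998) and Emelianenko *et al.* (2008).

## Appendix B: Proof of Lemma 4.1

Write 2.1 as $w(j+1)=w(j)+\alpha(j)u_j(w(j),x(j))$. On the closure of $\mathcal U$, the mean $-g+B_j$ of $u_j$ is bounded in $C^1$, and $u_j$ has bounded fourth moments, uniformly in $j$.

For large $j$, the covariance of $u_j$ is also at least $\kappa I$ there. Indeed, when $\varepsilon=0$, the variance of $\langle y,u_j\rangle=\langle y_\nu,x-w_\nu\rangle$ is continuous in $w$ and positive for $y\ne0$. The claim follows by compactness and because $\varepsilon(j)\to0$.

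We shall choose small constants $\rho$ and then $\tau$. For large $n$, choose $i$ with $\tau\le t(n)-t(i)\le2\tau$, and put

$$\Lambda=\sum_{j=i}^{n-1}\alpha(j)^2.$$

Then $\tau\alpha(n)\le\Lambda\to0$. All expectations below are conditional on the past at time $i$.

*Case 1: $d(w(i))\le\rho$.* Let $w^*\in\mathcal C$ be nearest to $w(i)$. Let $\Pi$ be the projection onto the closed ball of radius $3\rho$ about $w^*$, which lies in $\mathcal U$ for small $\rho$.

Starting from $w(i)$, define $\tilde w$ by the increments $\alpha(j)u_j(\Pi\tilde w(j),x(j))$. Define a deterministic sequence $y$ by the increments $\alpha(j)(-g+B_j)(\Pi y(j))$. For small $\tau$, the sequence $y$ stays within $2\rho$ of $w^*$.

Let $S(j)$ be the martingale part of $\tilde w$, and let $S^*=\max_{i\le j\le n}|S(j)|$. Burkholder's inequality gives $E(S^*)^4\le C\Lambda^2$. The Lipschitz bound on the drift gives, for small $\tau$,

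$$\max_j|\tilde w(j)-y(j)|\le2S^*,\qquad|\tilde w(n)-y(n)-S(n)|\le C\tau S^*.$$

On the event $G=\{S^*\le\rho/2\}$, the process $\tilde w$ stays in the ball and equals $w$. Moreover $P(G^c)\le C\Lambda^2/\rho^4$. On $G$,

$$|g(w(n))-Z|\le C[\tau+\omega(\rho)]S^*,\qquad Z=g(y(n))+H(w^*)S(n), \tag{B.1}$$

where $\omega(\rho)\to0$ is a modulus of continuity of $H$ near $\mathcal C$.

Since $\|H\|$ is bounded below on $\mathcal C$, the covariance bound gives

$$E|Z|^2\ge E|H(w^*)S(n)|^2\ge\kappa\Lambda.$$

By the Cauchy–Schwarz inequality, $E[|Z|^2;G^c]\le C_\rho\Lambda^2$. The constants $C$ and $\kappa$ here do not depend on $\rho$ or $\tau$. Choosing these small in B.1, we obtain $E[|g(w(n))|^2;G]\ge\kappa\Lambda$ for large $n$.

*Case 2: $d(w(i))>\rho$.* By 2.2,

$$E|w(n)-w(i)|\le C\tau(1+|w(i)|)\le C_\rho\tau\,d(w(i)).$$

For small $\tau$, we therefore have $d(w(n))\ge\rho/2$ with probability at least 1/2. On this event $\phi(w(n))$ is bounded below.

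In both cases $E\phi(w(n))\ge\kappa\alpha(n)$, uniformly in $w(i)$. □

## Appendix C: Proofs of the Upper Bounds

The distortion is the usual Lyapunov function for winner-only learning (Pagès 1998), but it hardly registers a remote neuron. We add a penalty for such neurons and then use a drift argument of a standard kind (cf. Hajek 1982). Put

$$\Psi(y)=(|y|-R_0)_+^2,\qquad L=D-D^*+\eta\sum_c\Psi(w_c),\qquad J=\langle\nabla L,g\rangle.$$

Then $1+L\asymp1+M^2$ and $|\nabla L|\le C(1+M)$. By 2.5,

$$L(w+u)\le L(w)+\langle\nabla L,u\rangle+C|u|^2. \tag{C.1}$$

**Lemma C.1.** *For a small fixed $\eta>0$, we have $J\ge|g|^2/2$ on $\Omega$. For each $\delta\in(0,1/20]$, we also have $J\ge\kappa_\delta f((\frac12+2\delta)M)$ whenever $M\ge R_0$.*

**Proof.** We have

$$J=|g|^2+2\eta\sum_c\lambda_c\langle g_c,w_c\rangle,\qquad\lambda_c=(1-R_0/|w_c|)_+.$$

The sum is always at least $-E|x|^2$. Let $R_1(\delta)=\max\{R(\delta),R_0/\delta\}$.

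If some weight has norm in $[R_0,R_1(\delta)]$, then $|g|\ge\kappa_\delta$ by Lemma 2.1(ii) and (iii). Otherwise, either $M<R_0$ and the sum vanishes, or 2.7 applies with $R\le M$ equal to the least norm above $R_1(\delta)$.

Using this alternative with $\delta=1/20$, choose $\eta$ so small that $J\ge|g|^2/2$ always holds. The same alternative for general $\delta$ then gives the second claim. □

Let $J_n=\langle\nabla L,g-B_n\rangle$, which equals $J$ when $\varepsilon(n)=0$. Write $L(n)=L(w(n))$. For a level $\ell\ge0$, put $U(n)=(L(n)-\ell)_+$. Let $E_n$ denote expectation given the past at time $n$.

**Lemma C.2.** *Fix an integer $q\ge4$ and write $\alpha=\alpha(n)$. Let $0\le r\le1$, and suppose that the current state satisfies $L\le\ell$ or $J_n\ge rL$. Then*

$$E_nU(n+1)^q\le(1+C\alpha^2)U(n)^q+C\alpha^2. \tag{C.2}$$

*If $r>0$ and $\alpha/r$ is below a constant independent of $n$ and $r$, then also*

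$$E_nU(n+1)^q\le(1-\alpha r)U(n)^q+C\alpha r(\alpha/r)^{q/2}. \tag{C.3}$$

**Proof.** By C.1, $L(n+1)\le L(n)+\alpha\zeta$, where

$$E_n\zeta\le-J_n+C\alpha(1+L),\qquad|\zeta|\le C(1+L)(1+|x(n)|)^2. \tag{C.4}$$

We use the inequality

$$(y+z)_+^q\le y_+^q+qy_+^{q-1}z+Cy_+^{q-2}z^2+C|z|^q.$$

Since $1+L\le C(1+U)$, it gives

$$E_nU(n+1)^q\le(1-q\alpha r+C\alpha^2)U^q+C\alpha^2U^{q-2}+C\alpha^q.$$

This implies C.2. For C.3, use $C\alpha^2\le\alpha r$, Young's inequality in the form $C(\alpha/r)U^{q-2}\le U^q+C'(\alpha/r)^{q/2}$, and $\alpha^q\le\alpha r(\alpha/r)^{q/2}$. □

**Proof of Theorem 3.2.** Take $\ell=\sup\{L:M\le R_0\}$. By Lemma C.1 and C.2, all moments of $L(n)$ are bounded in $n$. We shall prove that

$$E[L(n);L(n)>\ell+1]\le t(n)^{-\theta+o(1)}. \tag{C.5}$$

Together with Theorem 3.1, this proves the theorem.

Write $t=t(n)$ and fix $\delta\in(0,1/20]$. Define $R$ by $f((\frac12+3\delta)R)=1/t$, and let $T$ be the first $j$ with $M(j)>R$.

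*Paths with $T>n$.* Before time $T$ we have $L\le CR^2$. Also $\log t\le CR^2$. By Lemma C.1 and 2.3, for large $n$ such states satisfy $J\ge rL$ on $\{L>\ell\}$, with

$$r=(\log t)^2/t.$$

For the indices $j$ with $t(j)\ge t/2$ we have $\varepsilon(j)=0$. Since $\gamma>1/2$, we also have $\alpha(j)/r\le t^{-\kappa}$ for these $j$. Iterating C.3 over them, on the events $\{T>j\}$, gives

$$E[U(n)^q;T>n]\le C\exp[-(\log t)^2/3]+Ct^{-\kappa q/2}.$$

As $q$ is arbitrary, these paths contribute less than every negative power of $t$ to C.5.

*Paths with $T\le n$.* By 2.1, the quantity $\max\{M(j),0.8R\}$ increases in one step by at most

$$Y_j=\alpha(j)(|x(j)|-0.8R)_+.$$

For a fixed $m$, the event $T\le n$ therefore requires

$$\max_{j\le m}M(j)>(1-\delta)R\qquad\text{or}\qquad\sum_{j=m}^{n-1}Y_j>\delta R.$$

By 2.3, the last sum has mean at most $\mu=f(0.7R)/f(0.65R)\to0$.

Truncate the $Y_j$ at $y=\delta R/k$, where $k$ is chosen below. For independent variables in $[0,y]$ whose sum has mean at most $\mu$, Chernoff's inequality bounds the probability that the sum exceeds $\delta R$ by $(3\mu/\delta R)^{k}\le\mu^k$. Also

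$$\sum_{j\ge m}P\{Y_j>y\}\le y^{-2}\sum_{j}\alpha(j)^2\;E[|x|^2;|x|>y/\alpha(m)].$$

So, when $y\ge1$,

$$P\{T\le n\}\le P\Big\{\max_{j\le m}M(j)>(1-\delta)R\Big\}+\mu^k+C\,E\Big[|x|^2;|x|>\frac{\delta R}{k\alpha(m)}\Big]. \tag{C.6}$$

For long-tailed inputs, take $m=0$ and $k=(\log R)^4$. Each term of C.6 is at most $\exp[-(1-o(1))(\log R)^3]=t^{-1+o(1)}$.

For gaussian inputs, $\mu=\exp(-\kappa R^2)$. Choose a constant $k$, and then $m$, so large that the last two terms of C.6 are $O(\exp[-R^2/(2v)])$.

For the first term, each $w_c(j)$ with $j\le m$ equals one of at most $2^m$ gaussian vectors, one for each possible set of winning times. These vectors have bounded means. Their coordinate variances are at most $\sigma^2(\min\{j,m_0\})\le v$, by induction from 3.1 and the convex combination noted after it. Hence

$$P\{T\le n\}\le\exp\{-(1-o(1))(1-\delta)^2R^2/(2v)\},\qquad\log t\sim(\tfrac12+3\delta)^2R^2/2.$$

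In both cases, Hölder's inequality gives

$$E[L(n);T\le n]\le C_qP\{T\le n\}^{1-1/q}.$$

Letting $q\to\infty$ and $\delta\to0$ proves C.5. □

Call the density *regular* if, near $\mathcal C$,

$$\kappa d^2\le D-D^*\le C|g|^2.$$

By Taylor's formula, this holds if $\mathcal C$ is a compact manifold of global minima and $H$ is positive definite in the normal directions. For a regular density, Lemma 2.1 gives

$$e(n)\le C\,EL(n),\qquad\text{and}\qquad L+|\nabla L|^2\le C_\ell|g|^2\ \text{ on }\{L\le\ell+1\}. \tag{C.7}$$

**Lemma C.3.** *Let $N=1$ or $K=2$. The gaussian density $f_0$ is regular. So is the long-tailed density $f_\omega=(1-\omega)f_0+\omega f_1$ for small $\omega>0$, where $f_1(r)$ is proportional to $\exp[-(\log(1+r))^3]$.*

**Proof.** Let $N=1$. A strictly log-concave density has exactly one ordered centroidal configuration (Trushkin 1982). By 2.6, the off-diagonal entries of $H$ are nonpositive. Its $c$th row sum is the derivative of $g_c$ under a common translation of the weights. For $f_0$, at a centroidal configuration, this derivative is $E[(x-w_c)^2;V_c]>0$. So $H$ is positive definite.

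Let $K=2$. The cells are half-spaces, so a centroidal pair lies on a line through the origin and is centroidal for the marginal on that line. For $f_0$ this gives

$$\mathcal C=\{(au,-au):|u|=1\},\qquad a=\sqrt{2/\pi}.$$

With $y_\pm=y_1\pm y_2$, equation 2.6 becomes

$$\langle Hy,y\rangle=\tfrac14|y_+|^2-\tfrac1{2\pi}\langle u,y_+\rangle^2+\tfrac14\langle u,y_-\rangle^2.$$

This form is nonnegative and vanishes exactly on the tangent space of $\mathcal C$. Thus $f_0$ is regular in both cases.

Inequality 2.7 is linear in $f$, so $R_0$ can be chosen uniformly in $\omega$. At a centroidal configuration of $f_\omega$, the gaussian gradient is then $O(\omega)$. By Lemma 2.1(iii), all these configurations approach the gaussian ones as $\omega\to0$. Near the latter, the Hessians converge uniformly.

For $N=1$, local strict convexity leaves at most one ordered centroidal configuration. It is nondegenerate and must be the global minimum.

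For $K=2$, the same argument leaves at most one unordered centroidal pair on each line through the origin. By symmetry it is $\pm a_\omega u$. These pairs are rotations of one another, so all are global minima. The Hessian keeps $N+1$ positive eigenvalues by continuity, and its kernel contains the $N-1$ tangent directions. □

**Proof of Theorems 4.1(iii) and 4.2(iii).** Use the regular densities of Lemma C.3.

First let the schedule be winner-only or stepped, as appropriate. By Lemma C.1 and C.7, $J\ge\kappa L\,\mathbf 1\{L\le\ell+1\}$. From C.4, C.5, and the bounded moments of $L$, we obtain for large $j$

$$EL(j+1)\le[1-\kappa\alpha(j)]EL(j)+C\alpha(j)\big[\alpha(j)+t(j)^{-\theta+o(1)}\big].$$

Iterate this over the $j<n$ with $t(j)\ge t(n)/2$. For these $j$, we have $\alpha(j)\le C\alpha(n)$ if $\gamma<1$, and $\alpha(j)\le Ce^{-\kappa t(n)}$ if $\gamma=1$. Hence

$$EL(n)\le C\alpha(n)+t(n)^{-\theta+o(1)}.$$

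This proves 4.3. Since $\alpha(n)=O(1/t(n))$, it also gives the stepped case of Theorem 4.2(iii), the lower bound being part (ii).

Now take the leaky schedule 4.5. Since $Ex=0$,

$$J_n=[1-\varepsilon(n)]J+\varepsilon(n)\langle\nabla L,w\rangle.$$

We have $\langle g,w\rangle\ge-E|x|^2$ and $\langle\nabla\Psi(y),y\rangle\ge2\Psi(y)$. So there are a level $\ell$ and a constant $\kappa_0\in(0,1]$, both independent of $A$, such that

$$J_n\ge\kappa_0\varepsilon(n)L\quad\text{on }\{L>\ell\}.$$

Apply C.3 with $q=4$ and $r=\kappa_0\varepsilon(n)$. If $A$ is large, then $\alpha r\ge2/n$ for large $n$, while $(\alpha/r)^2=O(n^{-2/3})$. Induction gives $EU(n)^4=O(n^{-2/3})$. Therefore

$$E[L(n);L(n)>\ell+1]=O(n^{-2/3}),$$

and $EL(n)$ is bounded.

On $\{L\le\ell+1\}$, Lemma C.1 and C.7 give

$$J_n\ge|g|^2/4-C\varepsilon(n)|g|\ge\kappa L-C\varepsilon(n)^2.$$

Elsewhere $J_n\ge0$. Thus, by C.4,

$$EL(n+1)\le[1-\kappa\alpha(n)]EL(n)+C\alpha(n)\,n^{-2/3}.$$

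Since $n\alpha(n)\to\infty$, induction gives $EL(n)=O(n^{-2/3})$. □
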